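# Validity of Sharp Dose-Response Bounds under Unbounded Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on the Average Potential Outcome (APO) of a continuous treatment are available when unobserved confounders change the treatment density by a factor of at most $\Gamma$. This assumption fails for every $\Gamma$ in confounded Gaussian designs, and yet the bounds have been seen to cover the truth there. We determine exactly which confounders they cover. If all unimodal outcomes are allowed, they cover none outside their model. For log-concave outcomes, some finite $\Gamma$ works if and only if the confounding has finite Kullback–Leibler divergence, and we find in closed form the largest divergence that a given $\Gamma$ always covers. It is at least a quarter of the largest divergence that the model itself allows, so worst-case and average-case sensitivity analyses are equivalent up to a universal factor. We also obtain the exact largest gap between the sharp bounds and those of Jesson et al. (2022) for such outcomes. Finally, we prove that setting $\Gamma$ to the 99% quantile of the density ratio, a heuristic of Baitairian et al. (2024), is valid throughout their family of Gaussian designs.

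## 1 INTRODUCTION

The effects of continuous exposures, such as pollutant levels or drug doses, are often estimated from observational data, where some confounders go unrecorded. A sensitivity analysis limits the strength of these confounders and reports an interval for the *Average Potential Outcome* (APO), or for its conditional version (CAPO).

For binary treatments, the *Marginal Sensitivity Model* of Tan (2006) bounds an odds ratio uniformly, and Dorn and Guo (2023) found its sharp bounds. Jesson et al. (2022) proposed a *Continuous Marginal Sensitivity Model* (CMSM), in which a density ratio lies in $[\Gamma^{-1},\Gamma]$. Baitairian et al. (2024) derived its sharp bounds in terms of the Conditional Value at Risk (CVaR) and showed how to estimate them; see also Bonvini et al. (2022) and Frauen et al. (2023).

The experiments of Baitairian et al. (2024) raise a question. Their simulated confounders and treatment are jointly Gaussian, so the CMSM holds for no finite $\Gamma$. They choose $\Gamma$ so that 99% of the ratios are in range, and they observe good coverage. *For which confounders, inside or outside the CMSM, are the sharp bounds valid?*

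Unbounded confounding is usually handled by changing the model. Jin et al. (2022) bound an $f$-divergence, while Zhang and Zhao (2022) and Huang and Pimentel (2022) bound a second moment. A bounded ratio implies a bounded divergence (Jin et al., 2022, Remark 1), and Huang and Pimentel (2022) give a sufficient condition for their interval to be the narrower one. The bounds of Jesson et al. (2022) are expectiles, as in Rosenbaum's model (Yadlowsky et al., 2022; Dalal and Tchetgen Tchetgen, 2025). They lie between the sharp bounds at $\Gamma$ and at $\Gamma^2$, and the square is unavoidable in general (Zhao et al., 2019, Proposition 7.1; Drapeau and Tadese, 2020, Propositions 3.1 and 3.5). To our knowledge, neither the range of validity of the sharp bounds nor the optimal conversions between these intervals under a shape constraint have been determined.

In this paper, we give a necessary and sufficient condition for validity, and we solve both conversion problems for log-concave outcomes at all parameter values. The first step is a sign-change argument in the tradition of Karlin and Novikoff (1963). It leads to two-sided exponential laws, as in the moment inequalities of Eitan (2021) and Melbourne et al. (2025). The second step shows that a one-sided exponential law is always least favorable. The result is an exact comparison between the entropic value at risk (Ahmadi-Javid, 2012) and the CVaR. Related comparisons of the Cramér transform with moments and tail probabilities are due to Latała and Wojtaszczyk (2008) and Brazitikos and Chasapis (2024).

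Section 2 introduces the setting. Section 3 states the results, and Section 4 evaluates their constants. All proofs are in Appendix A.

## 2 PROBLEM SETTING AND NOTATIONS

### 2.1 Notations and Assumptions

Let $\mathbf X$ and $\mathbf U$ be the observed and unobserved confounders, $T$ the treatment, and $Y=Y(T)$ the outcome. We assume that $Y(t)$ is independent of $T$ given $(\mathbf X,\mathbf U)$, and that the treatment densities $f(t\mid\mathbf x)$ and $f(t\mid\mathbf x,\mathbf u)$ are positive and finite.

Fix a dose $\tau$. The CAPO is $\theta(\tau,\mathbf x)=\mathbb E[Y(\tau)\mid\mathbf X=\mathbf x]$ and the APO is $\theta(\tau)=\mathbb E[\theta(\tau,\mathbf X)]$. We write $\mathbb E_{\mathbf x,\tau}$ for the expectation given $\mathbf X=\mathbf x$ and $T=\tau$. We set $\eta(\tau,\mathbf x)=\mathbb E_{\mathbf x,\tau}[Y]$ and assume that $\mathbb E_{\mathbf X,\tau}|Y|$ is integrable.

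Confounding is described by the *weight*
$$W=\frac{f(\tau\mid\mathbf X)}{f(\tau\mid\mathbf X,\mathbf U)}.$$
By Bayes' rule, $\mathbb E_{\mathbf x,\tau}[W]=1$ and $\theta(\tau,\mathbf x)=\mathbb E_{\mathbf x,\tau}[WY]$. The *divergence* of the weight is
$$\kappa(\tau,\mathbf x)=\mathbb E_{\mathbf x,\tau}[W\log W]=\mathbb E[\log W\mid\mathbf X=\mathbf x].$$
This is the Kullback–Leibler (KL) divergence of the law of $\mathbf U$ given $\mathbf x$ from its law given $(\mathbf x,\tau)$.

We often drop the conditioning on $(\mathbf x,\tau)$. A *pair* $(Y,W)$ then consists of an integrable $Y$ and a positive $W$ with mean one. Every pair arises from some causal model (Lemma A.1).

For an integrable variable $Z$ with quantile function $Q_Z$, define
$$G_Z(s)=\int_0^s\bigl(Q_Z(1-t)-\mathbb E Z\bigr)\,dt,\qquad s\in[0,1].$$
This function is concave and vanishes at $0$ and $1$. Throughout, $\mathcal E$ denotes a standard exponential variable.

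### 2.2 Sensitivity Models and Their Bounds

Each interval below has the form $[\mathbb EY-H(-Y),\ \mathbb EY+H(Y)]$ for some half-width $H$. Bounds for the APO are obtained by averaging over $\mathbf X$.

The CMSM requires $\Gamma^{-1}\le W\le\Gamma$. With $\alpha=1/(1+\Gamma)$, the sharp bounds $\theta^\pm$ of Baitairian et al. (2024) and the bounds of Jesson et al. (2022) have respective half-widths
$$H_\Gamma(Y)=(\Gamma-\Gamma^{-1})\,G_Y(\alpha),\qquad 
\bar H_\Gamma(Y)=\max_{0\le s\le1}\frac{G_Y(s)}{(\Gamma^2-1)^{-1}+s}.\tag{1}$$
The second formula follows from their definition by first maximizing over the $[0,1]$-valued functions of $Y$ with mean $s$. Taking $s=\alpha$ in it gives $H_\Gamma(Y)$.

A bound $\kappa$ on the divergence leads instead to
$$H^{\mathrm{KL}}_\kappa(Y)=\sup\bigl\{\mathbb E[WY]-\mathbb EY:\ \mathbb E[W\log W]\le\kappa\bigr\},$$
where the supremum is over pairs with the given law of $Y$.

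**Definition 2.1 (Coverage).** We say that $\Gamma$ *covers* the law of a weight *on a class of outcome laws* if
$$-H_\Gamma(-Y)\le\mathbb E[WY]-\mathbb EY\le H_\Gamma(Y)$$
for every pair in which $W$ has this law and $Y$ has a law in the class.

**Definition 2.2 (Outcome classes).** For $0\le\xi<1$, the class $\mathcal C_\xi$ consists of the laws whose quantile function is locally absolutely continuous, with a positive derivative $J_Y(s)=Q_Y'(1-s)$ such that $s^{1+\xi}J_Y(s)$ is nondecreasing and $(1-s)^{1+\xi}J_Y(s)$ is nonincreasing.

These classes are stable under $Y\mapsto-Y$. The class $\mathcal C_0$ asks for a nondecreasing hazard rate and a nonincreasing reversed hazard rate. It contains every log-concave density, and some multimodal ones (Dümbgen et al., 2017). Positive values of $\xi$ allow polynomial tails (Laha et al., 2021). The restriction concerns only the observed law of $Y$ given $(\mathbf X,T)$, so it can be examined with data.

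## 3 VALIDITY OF THE BOUNDS FOR THE CAPO AND APO

### 3.1 Weights Covered by the Sharp Bounds

For $s\in(0,1)$ and $p\in[0,1]$, let
$$\Delta_\Gamma(s)=\min\bigl\{(\Gamma-1)s,\ (1-\Gamma^{-1})(1-s)\bigr\},\qquad 
J_p(s)=\max\Bigl\{\frac ps,\ \frac{1-p}{1-s}\Bigr\}.$$

**Theorem 3.1.** *Fix the law of a weight $W$, and let $\Gamma>1$ and $0\le\xi<1$.*

1. *$\Gamma$ covers $W$ on the unimodal densities with bounded support if and only if $\Gamma^{-1}\le W\le\Gamma$ almost surely.*

2. *$\Gamma$ covers $W$ on $\mathcal C_\xi$ if and only if*
$$\int_0^1G_W\,J_p^{1+\xi}\le\int_0^1\Delta_\Gamma\,J_p^{1+\xi}\qquad\text{for all }p\in[0,1].\tag{2}$$
*For $\xi=0$, this is also equivalent to coverage on the log-concave densities.*

3. *Some finite $\Gamma$ covers $W$ on $\mathcal C_\xi$ if and only if $\int_0^1G_W(s)s^{-1-\xi}\,ds<\infty$. For $\xi=0$, this means $\mathbb E[W\log W]<\infty$.*

The proof is in Appendix A.2. By Hölder's inequality, the condition in part 3 holds whenever $\mathbb E[W^r]<\infty$ for some $r>1/(1-\xi)$. The sharp bounds can therefore handle unbounded weights even under polynomial tails, where the KL bounds are infinite.

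### 3.2 Optimal Conversion Between Divergence and $\Gamma$

Condition (2) involves the whole law of $W$. We now determine what its divergence alone guarantees.

Let $\psi(u)=u-\log(1+u)$, with $\psi(u)=+\infty$ for $u\le-1$. Define $u_+(\kappa)\ge0$ and $u_-(\kappa)\in[0,1)$ by $\psi(\pm u_\pm)=\kappa$. Set
$$b_+=H_\Gamma(\mathcal E)=(1-\Gamma^{-1})\log(1+\Gamma),\qquad 
b_-=H_\Gamma(-\mathcal E)=(\Gamma-1)\log(1+\Gamma^{-1}).$$

**Theorem 3.2.** *For all $\Gamma>1$ and $\kappa\ge0$,*
$$\max_{Y\in\mathcal C_0}\frac{H^{\mathrm{KL}}_\kappa(Y)}{H_\Gamma(Y)}
=R_\Gamma(\kappa):=\max\Bigl\{\frac{u_+(\kappa)}{b_+},\ \frac{u_-(\kappa)}{b_-}\Bigr\}.$$
*The maximum is attained at $\mathcal E$ or $-\mathcal E$, so it is also the maximum over log-concave densities.*

See Appendix A.3 for the proof. To state the consequences, let
$$\kappa^\star(\Gamma)=\min\{\psi(b_+),\psi(-b_-)\},\qquad 
\kappa_{\max}(\Gamma)=\frac{\Gamma-1}{\Gamma+1}\log\Gamma .$$
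By convexity, $\kappa_{\max}$ is the largest divergence allowed by the CMSM. It is reached by the weight with values in $\{\Gamma^{-1},\Gamma\}$.

**Corollary 3.3.**

1. *$\Gamma$ covers on $\mathcal C_0$ every weight with divergence at most $\kappa$ if and only if $\kappa\le\kappa^\star(\Gamma)$.*

2. *This holds in particular when $\log\Gamma\ge g(\kappa):=\kappa+\frac32\sqrt{2\kappa}$.*

3. *For all $\Gamma>1$ and $Y\in\mathcal C_0$,*
$$H^{\mathrm{KL}}_{\kappa_{\max}/4}(Y)\le H_\Gamma(Y)\le H^{\mathrm{KL}}_{\kappa_{\max}}(Y).$$

4. *For $Y\in\mathcal C_0$, we have $H_\Gamma(Y)\ge b_-\,\mathrm{sd}(Y)$, with equality at $-\mathcal E$. Hence the variance-based interval $\mathbb EY\pm\mathrm{sd}(W)\,\mathrm{sd}(Y)$ is inside the sharp interval for all $Y\in\mathcal C_0$ if and only if $\mathrm{sd}(W)\le b_-$.*

The best possible replacement for $1/4$ in part 3 is $\kappa^\star/\kappa_{\max}$. This ratio tends to $(\log2)^2\approx0.48$ as $\Gamma\to1$, and to $1$ as $\Gamma\to\infty$.

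If the conditional outcome laws are in $\mathcal C_0$ and $\kappa(\tau,\mathbf X)\le\kappa^\star(\Gamma)$ almost surely, then the APO is covered as well. In location-scale models, an average over the covariates is enough.

**Proposition 3.4.** *Suppose that, given $\mathbf X=\mathbf x$ and $T=\tau$, the outcome has the law of $\eta(\tau,\mathbf x)+\sigma(\mathbf x)\varepsilon$, where $\sigma>0$ and $\varepsilon$ has a fixed centered law in $\mathcal C_0$. If*
$$\bar\kappa:=\frac{\mathbb E[\sigma(\mathbf X)\kappa(\tau,\mathbf X)]}{\mathbb E[\sigma(\mathbf X)]}\le\kappa^\star(\Gamma),$$
*then $\theta^-(\tau)\le\theta(\tau)\le\theta^+(\tau)$.*

Both results are proved in Appendix A.4. They call for no new estimator: a confidence interval for $[\theta^-(\tau),\theta^+(\tau)]$ is also one for the APO under these conditions.

The statements about pairs apply to binary treatments too. There $W$ is the odds ratio of Tan (2006), and the target is the conditional mean of $Y(1)$ among controls.

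### 3.3 Comparison with the Bounds of Jesson et al. (2022)

The same two outcomes determine how much sharpness can gain. For $\Lambda>1$, define $v_+>0$ and $v_-\in(0,1)$ by
$$v_+e^{1+v_+}=\Lambda^2-1,\qquad v_-e^{1-v_-}=1-\Lambda^{-2}.$$

**Theorem 3.5.**

1. *For all $\Gamma,\Lambda>1$,*
$$\max_{Y\in\mathcal C_0}\frac{\bar H_\Lambda(Y)}{H_\Gamma(Y)}=\max\Bigl\{\frac{v_+}{b_+},\ \frac{v_-}{b_-}\Bigr\},$$
*and the maximum is attained at $\mathcal E$ or $-\mathcal E$.*

2. *Let $Y$ be integrable and nonconstant. The two intervals defined by (1) coincide for every $\Gamma>1$ if and only if $Y$ is uniform on an interval.*

The proof is in Appendix A.5. The constant in part 1 does not depend on $\mathbf x$, so it also bounds the ratio of the half-widths for the APO.

### 3.4 Choosing $\Gamma$ as a Quantile

Let $\Gamma_p(\tau)$ be the $p$-quantile of $\max(W,1/W)$ under the population law of $(\mathbf X,\mathbf U)$. Let $\Gamma_p(\tau,\mathbf x)$ be the same quantile given $\mathbf X=\mathbf x$. The population version of the rule of Baitairian et al. (2024) is $\Gamma=\Gamma_{0.99}(\tau)$. We call the design *Gaussian* if $(\mathbf X,\mathbf U,T)$ is a nondegenerate Gaussian vector with $\mathbb E\mathbf X=0$.

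**Theorem 3.6.**

1. *Without a restriction on the design, no level $p<1$ guarantees coverage, even for Gaussian outcomes.*

2. *In a Gaussian design with conditional outcome law in $\mathcal C_0$, the sharp bounds at $\Gamma_{0.95}(\tau,\mathbf x)$ contain the CAPO. This is false with $0.90$ in place of $0.95$.*

3. *In a Gaussian design, suppose that the outcome is as in Proposition 3.4, with $\sigma(\mathbf x)^2=\sigma_0^2+\mathbf x^\top M\mathbf x$, where $\sigma_0>0$ and $M$ is positive semidefinite. Then the sharp bounds at $\Gamma_{0.99}(\tau)$ contain the APO.*

See Appendix A.6 for the proof. In the simulation of Baitairian et al. (2024), the outcome given $(\mathbf x,\tau)$ is Gaussian with variance $\sigma_{\varepsilon_Y}^2+c\,\langle\mathbf x,\gamma_{\mathbf X}\rangle^2$ for a constant $c\ge0$. Part 3 therefore justifies their rule at every dose and for all values of their parameters. The statement concerns the population law, before their removal of high-leverage observations.

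## 4 NUMERICAL ILLUSTRATION

The table gives rounded values of the optimal constants over log-concave outcomes. Here $\Gamma'$ is the smallest parameter whose sharp interval always contains the interval of Jesson et al. (2022) at $\Gamma$.

| $\Gamma$ | $\kappa^\star$ | $\kappa_{\max}$ | $\max \bar H_\Gamma/H_\Gamma$ | $\Gamma'$ | $\Gamma'$ without shape constraint |
|---|---|---|---|---|---|
| 1.5 | 0.039 | 0.081 | 1.08 | 1.55 | 2.25 |
| 2 | 0.111 | 0.231 | 1.10 | 2.13 | 4 |
| 3 | 0.270 | 0.549 | 1.13 | 3.38 | 9 |
| 5 | 0.544 | 1.073 | 1.16 | 6.27 | 25 |
| 10 | 1.008 | 1.884 | 1.22 | 15.6 | 100 |

In their study of fine particles, Baitairian et al. (2024) find a critical value $\Gamma_c=3$. They compare it with the largest density ratios produced by omitting observed covariates, which range from 3.36 to 6.25. If the conditional outcome laws are log-concave, then the bounds at $\Gamma=3$ cover every confounder whose divergence stays below $0.269$, however large its extreme ratios are. Benchmarking the mean of $\log W$ could thus establish robustness where benchmarking its maximum does not. We have not reanalyzed these data.

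## 5 CONCLUSION AND PERSPECTIVES

We characterized the confounders against which the sharp CMSM bounds protect. For log-concave outcomes, they include a full KL ball, whose optimal radius is explicit. The exponential outcomes that determine this radius also give the largest gain over the bounds of Jesson et al. (2022).

Some condition on the outcome is necessary, by part 1 of Theorem 3.1, and ours excludes discrete outcomes. It remains to find the exact level between 90% and 95% in Theorem 3.6, and the analogue of Theorem 3.2 for Rényi divergences and polynomial tails.

## A ADDITIONAL DETAILS AND PROOFS

### A.1 Preliminary Lemmas

We use the classical entropy inequality: for a weight $W$ and a variable $Z$,
$$\mathbb E[WZ]\le\mathbb E[W\log W]+\log\mathbb E[e^Z].\tag{3}$$

**Lemma A.1.** *The law $P$ of any pair is the law of the outcome and the weight given $T=\tau$ in some causal model.*

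*Proof.* Use no covariates. Let $\mathbf U=(U_1,U_2)$ have law $w\,P(dy,dw)$, let $Y(t)=U_1$, and let $T$ given $\mathbf U$ be $\mathcal N(\tau,U_2^2)$. Then $f(\tau\mid\mathbf U)=1/(\sqrt{2\pi}\,U_2)$ and $f(\tau)=1/\sqrt{2\pi}$. The weight is therefore $U_2$. By Bayes' rule, $\mathbf U$ has law $P$ given $T=\tau$. ∎

The next lemma is the Hardy–Littlewood rearrangement inequality. A pair is *comonotone* if $Y$ and $W$ are nondecreasing functions of one uniform variable.

**Lemma A.2.** *Suppose that $Q_Y$ is locally absolutely continuous. For every pair,*
$$\mathbb E[WY]-\mathbb EY\le\int_0^1G_WJ_Y,$$
*with equality for a comonotone pair. If the right side is finite, then so is $\mathbb E[WY_+]$. Moreover, $H_\Gamma(Y)=\int_0^1\Delta_\Gamma J_Y$.*

*Proof.* Among events of a given probability, the integral of $W$ is largest on one where $W$ takes its largest values. Hence
$$\mathbb E[(W-1)\mathbf 1\{Y>y\}]\le G_W(\mathbb P(Y>y)),$$
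with equality in the comonotone case. Integrate in $y$ and substitute $y=Q_Y(1-s)$. Integrating over $y>0$ alone gives the claim about $\mathbb E[WY_+]$.

For the last claim, take the comonotone weight equal to $\Gamma$ with probability $\alpha$ and to $\Gamma^{-1}$ otherwise. It satisfies $G_W=\Delta_\Gamma$ and $\mathbb E[WY]-\mathbb EY=(\Gamma-\Gamma^{-1})G_Y(\alpha)$. ∎

**Lemma A.3.** *Let $R>0$. If $\int G_WJ_p^{1+\xi}\le R\int\Delta_\Gamma J_p^{1+\xi}$ for all $p\in[0,1]$, then $\int G_WJ_Y\le R\,H_\Gamma(Y)$ for all $Y\in\mathcal C_\xi$.*

*Proof.* The cases $p=0$ and $p=1$ show that $G_W$ is integrable against $s^{-1-\xi}+(1-s)^{-1-\xi}$. A multiple of this function dominates $J_Y$, so all integrals below are finite.

Put $D=R\Delta_\Gamma-G_W$. The function $\Delta_\Gamma$ is linear on each side of $\alpha$, and $G_W$ is concave. Therefore $D(s)/s$ is nondecreasing on $(0,\alpha]$, and $D(s)/(1-s)$ is nonincreasing on $[\alpha,1)$.

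If $D(\alpha)\le0$, then $D\le0$ everywhere, and the hypothesis forces $D=0$. Otherwise, $\{D>0\}$ is an interval $(s_1,s_2)$. Set
$$c_1=s_1^{1+\xi}J_Y(s_1),\qquad c_2=(1-s_2)^{1+\xi}J_Y(s_2),$$
with $c_1=0$ if $s_1=0$ and $c_2=0$ if $s_2=1$. Define
$$\tilde J(s)=\max\bigl\{c_1s^{-1-\xi},\ c_2(1-s)^{-1-\xi}\bigr\}.$$

By Definition 2.2, $J_Y$ is at least both terms of this maximum on $(s_1,s_2)$. It is at most the first term on $(0,s_1]$ and at most the second on $[s_2,1)$. Thus $D(J_Y-\tilde J)\ge0$ everywhere. Since $\tilde J$ is a nonnegative multiple of some $J_p^{1+\xi}$, we get $\int DJ_Y\ge\int D\tilde J\ge0$. ∎

### A.2 Proof of Theorem 3.1

**Part 1.** Under the CMSM we have $G_W\le\Delta_\Gamma$, which gives coverage by Lemma A.2.

Conversely, take $J_Y=1$ on $(0,t)$ and $J_Y=\delta$ on $(t,1)$. The corresponding density has two steps, so it is unimodal with bounded support. Apply coverage to the comonotone pair and let $\delta\to0$. This gives $\int_0^tG_W\le\int_0^t\Delta_\Gamma$. Dividing by $t^2/2$ and letting $t\to0$ yields $\operatorname{ess\,sup}W-1\le\Gamma-1$. The same argument on $(1-t,1)$ yields $1-\operatorname{ess\,inf}W\le1-\Gamma^{-1}$.

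**Part 2.** Sufficiency follows from Lemmas A.2 and A.3 with $R=1$, applied to $Y$ and $-Y$.

For necessity, each $J_p^{1+\xi}$ satisfies Definition 2.2. Apply coverage to the comonotone pair with $J_Y=J_p^{1+\xi}$. When $\xi=0$, such an outcome is
$$Z_p=p\mathcal E_1-(1-p)\mathcal E_2,$$
with $\mathcal E_1,\mathcal E_2$ independent standard exponentials. Its density is $e^{-z/p}$ for $z>0$ and $e^{z/(1-p)}$ for $z<0$, which is log-concave.

**Part 3.** Necessity is (2) at $p=1$.

Conversely, assume the integrability condition. Since $W>0$, we have $G_W(s)<1-s$ on $(0,1)$. By dominated convergence, both sides of (2) are finite and continuous in $p$. The set of $p$ where (2) is strict is therefore open in $[0,1]$. As $\Gamma\to\infty$, $\Delta_\Gamma(s)$ increases to $1-s$, so these sets increase and cover $[0,1]$. By compactness, one of them equals $[0,1]$.

For $\xi=0$, Fubini's theorem gives
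$$1+\int_0^1\frac{G_W(s)}s\,ds=\int_0^1Q_W(1-t)\log\frac1t\,dt.$$
The right side is at least $\mathbb E[W\log W]$, because $Q_W(1-t)\le1/t$. By (3), it is at most $2\mathbb E[W\log W]+2\log2$. ∎

### A.3 Proof of Theorem 3.2

The case $\kappa=0$ is trivial, so let $\kappa>0$.

For $u>-1$, the weight $W=(1+u)^{-1}e^{u\mathcal E/(1+u)}$ has divergence $\psi(u)$ and satisfies $\mathbb E[W\mathcal E]=1+u$. Taking $u=\pm u_\pm$ shows that $H_\kappa^{\mathrm{KL}}(\pm\mathcal E)\ge u_\pm$. It remains to prove the upper bound.

**Step 1: a curve on which the divergence is at least $\kappa$.** Let $\Delta=R_\Gamma(\kappa)\Delta_\Gamma$. For $r\in[0,1]$, define
$$A(r)=\int_0^r\frac{\Delta(s)}s\,ds,\qquad B(r)=\int_r^1\frac{\Delta(s)}{1-s}\,ds,\qquad \Psi(r)=\psi(A(r))+\psi(-B(r)).$$
We claim that $\Psi\ge\kappa$ on $[0,1]$. This holds at the endpoints, because
$$A(1)=R_\Gamma(\kappa)b_+\ge u_+,\qquad B(0)=R_\Gamma(\kappa)b_-\ge u_-.$$

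The function $B$ decreases to zero, so $\{r\in(0,1):B(r)<1\}$ is an interval $(r_0,1)$. On this interval,
$$\Psi'=\frac{\Delta\,AB}{r(1-r)(1+A)(1-B)}\left(\frac{1-r}{B}-\frac rA-1\right).$$
By concavity, $\Delta(s)/s$ is nonincreasing and $\Delta(s)/(1-s)$ is nondecreasing. Their averages $A(r)/r$ and $B(r)/(1-r)$ inherit these monotonicities. The expression in parentheses is therefore nonincreasing, and $\Psi'$ can change sign only from positive to negative.

It follows that, on $(r_0,1)$, $\Psi$ is at least the smaller of its limits at the two ends. The limit at $1$ is $\Psi(1)$, and the limit at $r_0$ is either $\Psi(0)$ or $+\infty$. Wherever $B\ge1$, we have $\Psi=+\infty$. This proves the claim.

**Step 2: two-sided exponential outcomes.** Fix a weight law with divergence at most $\kappa$, and fix $p\in[0,1]$. Realize $W$ as a nondecreasing function of $Z_p=p\mathcal E_1-(1-p)\mathcal E_2$.

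The numbers $m_i=\mathbb E[W\mathcal E_i]$ are positive, and they are finite by (3). Applying (3) to $Z=\sum_i(1-1/m_i)\mathcal E_i$ gives
$$\psi(m_1-1)+\psi(m_2-1)\le\kappa.$$
Put $A_0=(m_1-1)_+$ and $B_0=(1-m_2)_+$. Then $\psi(A_0)+\psi(-B_0)\le\kappa$.

In particular $A_0\le u_+\le A(1)$, so $A(r)=A_0$ for some $r\in[0,1]$. Step 1 then gives $\psi(-B(r))\ge\psi(-B_0)$, that is, $B(r)\ge B_0$. By Lemma A.2,
$$\int_0^1G_WJ_p=p(m_1-1)+(1-p)(1-m_2)\le pA(r)+(1-p)B(r)\le\int_0^1\Delta J_p.$$

This holds for every $p$. Lemmas A.2 and A.3 now give $\mathbb E[WY]-\mathbb EY\le R_\Gamma(\kappa)H_\Gamma(Y)$ for every pair with this weight law and $Y\in\mathcal C_0$. ∎

### A.4 Proofs of Corollary 3.3 and Proposition 3.4

**Part 1.** The inequality $R_\Gamma(\kappa)\le1$ means that $u_\pm(\kappa)\le b_\pm$ for both signs. This is equivalent to $\kappa\le\kappa^\star(\Gamma)$.

**Part 2.** Since $g$ is increasing, it suffices to show that $g(\psi(\pm b_\pm))\ge\log\Gamma$. We use $\log(1+t)\ge2t/(2+t)$ for $t\ge0$.

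First, $\psi(-b_-)\ge b_-^2/2$, so
$$g(\psi(-b_-))\ge b_-/2-\log(1-b_-).$$
Moreover $b_-\ge(\Gamma-1)/(\Gamma+\frac12)$, which rearranges to $\Gamma(1-b_-)\le1+b_-/2\le e^{b_-/2}$. Taking logarithms settles this case.

Second, $\psi(b_+)\ge\frac12\log^2(1+b_+)$, so
$$g(\psi(b_+))\ge b_++\tfrac12\log(1+b_+).$$
The right side vanishes at $\Gamma=1$. We have $1+b_+\le\Gamma$ and
$$\frac{db_+}{d\log\Gamma}=\frac{\log(1+\Gamma)}\Gamma+\frac{\Gamma-1}{\Gamma+1}\ge1-\frac2{(\Gamma+1)(\Gamma+2)}\ge\frac{2\Gamma}{2\Gamma+1}.$$
The derivative of $b_++\frac12\log(1+b_+)$ with respect to $\log\Gamma$ is thus at least $\frac{2\Gamma}{2\Gamma+1}\bigl(1+\frac1{2\Gamma}\bigr)=1$. This settles the second case.

**Part 3.** The upper bound holds because the weight that attains $H_\Gamma(Y)$ has divergence $\kappa_{\max}$. With $\ell=\log\Gamma$, we have $\kappa_{\max}=\ell\tanh(\ell/2)\le\min(\ell,\ell^2/2)$. Hence $g(\kappa_{\max}/4)\le\ell/4+3\ell/4=\ell$, and part 2 gives the lower bound.

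**Part 4.** Let $W=1+\delta h(Y)$, where $h(Y)$ is bounded and centered with variance one. As $\delta\downarrow0$, the divergence is equivalent to $\delta^2/2$, so $u_\pm\sim\delta$. Theorem 3.2 gives
$$\mathrm{Cov}(h(Y),Y)\le H_\Gamma(Y)/\min(b_+,b_-).$$
The supremum of the left side over $h$ is $\mathrm{sd}(Y)$. Finally, $b_-\le b_+$, because they are the values at $t=\alpha$ and $t=1-\alpha$ of the increasing function $-(1-2\alpha)\log(1-t)/t$. ∎

**Proof of Proposition 3.4.** Replacing $W$ by $\mathbb E[W\mid\varepsilon]$ preserves $\mathbb E[W\varepsilon]$ and does not increase the divergence. Since the divergence is convex in $W$, the function $\kappa\mapsto H^{\mathrm{KL}}_\kappa(\varepsilon)$ is concave. By Jensen's inequality and Corollary 3.3,
$$\theta(\tau)-\mathbb E[\eta(\tau,\mathbf X)]\le\mathbb E\bigl[\sigma(\mathbf X)H^{\mathrm{KL}}_{\kappa(\tau,\mathbf X)}(\varepsilon)\bigr]\le\mathbb E[\sigma(\mathbf X)]\,H^{\mathrm{KL}}_{\bar\kappa}(\varepsilon)\le\mathbb E[\sigma(\mathbf X)]\,H_\Gamma(\varepsilon).$$
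The last term equals $\theta^+(\tau)-\mathbb E[\eta(\tau,\mathbf X)]$. For the lower bound, replace $\varepsilon$ by $-\varepsilon$. ∎

### A.5 Proof of Theorem 3.5

**Part 1.** We use a comparison with the exponential law that is familiar in reliability theory (Barlow and Proschan, 1975). Note that $G_{\mathcal E}(s)=-s\log s$ and $G_{-Y}(s)=G_Y(1-s)$.

For $Y\in\mathcal C_0$, the function $q(t)=Q_Y(1-e^{-t})$ is concave, since $q'(t)=e^{-t}J_Y(e^{-t})$ is nonincreasing. Therefore
$$e^tG_Y(e^{-t})=\int_0^\infty q(t+w)e^{-w}\,dw-\mathbb EY$$
is concave in $t$ and vanishes at $t=0$. Its ratio to $t$ is nonincreasing, which means that $G_Y/G_{\mathcal E}$ is nondecreasing on $(0,1)$. Applying this to $-Y$ shows that $G_Y/G_{-\mathcal E}$ is nonincreasing. Consequently,
$$\frac{G_Y(s)}{G_Y(\alpha)}\le\frac{G_{\mathcal E}(s)}{G_{\mathcal E}(\alpha)}\quad(s\le\alpha),\qquad 
\frac{G_Y(s)}{G_Y(\alpha)}\le\frac{G_{-\mathcal E}(s)}{G_{-\mathcal E}(\alpha)}\quad(s\ge\alpha).$$
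By (1), the ratio $\bar H_\Lambda(Y)/H_\Gamma(Y)$ is at most the larger of its values at $\mathcal E$ and $-\mathcal E$.

Again by (1), $\bar H_\Lambda(Y)$ is the unique solution $v$ of
$$\max_s\{G_Y(s)-vs\}=\frac v{\Lambda^2-1}.$$
The left side equals $e^{-1-v}$ for $\mathcal E$. For $-\mathcal E$, it equals $e^{v-1}-v$ when $v\le1$. The solutions are $v_+$ and $v_-$.

**Part 2.** Let $k=(\Gamma^2-1)^{-1}$. The equality $\bar H_\Gamma(Y)=H_\Gamma(Y)$ means that $\alpha$ maximizes $G_Y(s)/(k+s)$. If it holds for all $\Gamma>1$, then for almost every $\alpha\in(0,\frac12)$,
$$\frac{G_Y'(\alpha)}{G_Y(\alpha)}=\frac1{k+\alpha}=\frac{1-2\alpha}{\alpha(1-\alpha)}.$$
The function $G_Y$ is positive and concave on $(0,1)$, so $\log G_Y$ is locally Lipschitz. Integrating gives $G_Y(s)=Cs(1-s)$ on $(0,\frac12)$. The same argument for $-Y$, together with continuity at $\frac12$, extends this identity to $(0,1)$. Hence $Q_Y$ is affine and $Y$ is uniform.

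Conversely, if $Y$ is uniform, then $\alpha$ is a stationary point of $G_Y(s)/(k+s)$. A stationary point of a concave function divided by a positive affine function is a global maximum. The same holds for $-Y$. ∎

### A.6 Proof of Theorem 3.6

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and survival function.

**Part 1.** For $n>1$, let $W=n$ with probability $(1-p)/n$, and otherwise
$$W=w_n:=\frac p{1-(1-p)/n}\in(p,1).$$
Let $Y$ be standard Gaussian and comonotone with $W$, and realize this pair by Lemma A.1. In the population, $W=w_n$ has probability $p$. Thus $\Gamma_p(\tau)\le1/p$, and the sharp interval stays bounded as $n\to\infty$.

On the other hand, define $q_n$ by $\bar\Phi(q_n)=(1-p)/n$. Then
$$\theta(\tau)=(n-w_n)\,\mathbb E[Y\mathbf 1\{Y>q_n\}]\ge(1-w_n/n)(1-p)\,q_n\longrightarrow\infty.$$

**A tail bound for Gaussian designs.** Given $\mathbf X=\mathbf x$, write
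$$T=\mu(\mathbf x)+\sigma_T\bigl(\rho V+\sqrt{1-\rho^2}\,\varepsilon_T\bigr),\qquad 0\le\rho<1.$$
Here $\mu$ is affine, $V$ is an affine function of $(\mathbf X,\mathbf U)$ that is standard Gaussian given $\mathbf X$, and $\varepsilon_T$ is standard Gaussian and independent of $(\mathbf X,\mathbf U)$. If $\rho=0$, then $W=1$ and coverage is trivial. Otherwise, put
$$z=\frac{\tau-\mu(\mathbf x)}{\sigma_T},\qquad a=\frac{\rho^2}{2(1-\rho^2)},\qquad m=\frac z\rho.$$
Taking the ratio of the two Gaussian densities gives, with $\kappa=\kappa(\tau,\mathbf x)$,
$$\log W=\kappa+a\bigl[(V-m)^2-1-m^2\bigr],\qquad \kappa=a-\tfrac12\log(1+2a)+az^2.\tag{4}$$

Since $a-\frac12\log(1+2a)\le a^2$ and $\rho^2\le2a$, we have $\sqrt{2\kappa}\le a\sqrt{2+4m^2}$. By symmetry, assume $m\ge0$. Define $L>0$ by
$$L^2=1+m^2+\tfrac32\sqrt{2+4m^2}.$$
Then $|V-m|\ge L$ implies $\log W\ge g(\kappa)$. This event has probability $\bar\Phi(L-m)+\bar\Phi(L+m)$, which we bound in three ranges.

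- For $m\ge0.4$, squaring shows that $L\le m+1.5$. The probability is at least $\bar\Phi(1.5)>0.0668$.
- For $m\le0.25$, we have $L\le1.821$. By convexity of $\bar\Phi$ on $[0,\infty)$, the probability is at least $2\bar\Phi(1.821)>0.068$.
- For $0.25\le m\le0.4$, we have $0\le LL'=m+3m/\sqrt{2+4m^2}<1.25<L$. Thus $L-m$ decreases and $L+m$ increases, so $L-m\le1.571$ and $L+m\le2.3$. The probability is at least $\bar\Phi(1.571)+\bar\Phi(2.3)>0.068$.

In all cases,
$$\mathbb P\bigl(\log W\ge g(\kappa(\tau,\mathbf x))\mid\mathbf X=\mathbf x\bigr)>0.0668.\tag{5}$$

**Part 2.** By (5), $\log\Gamma_{0.95}(\tau,\mathbf x)\ge g(\kappa(\tau,\mathbf x))$. Corollary 3.3 gives coverage.

For the counterexample, take $z=0$ and let $a\to0$. The $0.9$-quantile of $|V^2-1|$ is below $1.71$. By (4) and $b_+\sim(\log2)\log\Gamma$, the value of $b_+$ at $\Gamma_{0.90}(\tau,\mathbf x)$ is below $1.19a$ for small $a$.

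Let $F(v)=-\log(2\bar\Phi(v))$ and $Y(t)=F(\sqrt{1+2a}\,|V|)$. Given $(\mathbf x,\tau)$, the variable $\sqrt{1+2a}\,V$ is standard Gaussian. Hence $Y$ is standard exponential, and $H_\Gamma(Y)=b_+$.

The Gaussian hazard $F'=\varphi/\bar\Phi$ is increasing and convex (Sampford, 1953). It therefore lies above its tangent at zero, which is $\sqrt{2/\pi}+2v/\pi$. By convexity of $F$, with $V$ standard Gaussian,
$$\theta(\tau,\mathbf x)-\eta(\tau,\mathbf x)\ge(\sqrt{1+2a}-1)\,\mathbb E\bigl[|V|F'(|V|)\bigr]\ge\frac4\pi(\sqrt{1+2a}-1).$$
This exceeds $1.27a$ for small $a$, so the CAPO lies above the upper bound.

**Part 3.** We show that $\mathbb P(\kappa(\tau,\mathbf X)\ge\bar\kappa)>0.157$. This is clear if $z$ does not depend on $\mathbf x$.

Otherwise, choose linear coordinates $N_1,N_2,\dots$ for $\mathbf X$ that are independent standard Gaussians, with $z$ proportional to $c+N_1$ for a constant $c$. In these coordinates, $\sigma$ is smooth, even and convex. Gaussian integration by parts gives
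$$\mathbb E[\sigma(N_i^2-1)]=\mathbb E[N_i\partial_i\sigma]=\mathbb E[\partial_i^2\sigma]\ge0.$$
The sum of these quantities over $i$ is $\mathbb E[\mathbf X^\top M\mathbf X/\sigma]\le\mathbb E\sigma$. Hence $\mathbb E[\sigma N_1^2]\le2\mathbb E\sigma$. Also $\mathbb E[\sigma N_1]=0$ by evenness, so
$$\mathbb E[\sigma(c+N_1)^2]\le(c^2+2)\,\mathbb E\sigma.$$

By (4), the event $(c+N_1)^2\ge c^2+2$ thus implies $\kappa(\tau,\mathbf X)\ge\bar\kappa$. Its probability is $\bar\Phi(r)+\bar\Phi(2/r)$, where $r=|c|+\sqrt{c^2+2}\ge\sqrt2$. The derivative of this expression in $r$ has the sign of $t-1/t-\log t$ with $t=r^2/2\ge1$, which is nonnegative. The probability is therefore at least $2\bar\Phi(\sqrt2)>0.157$.

Combining this with (5) gives
$$\mathbb P\bigl(\log W\ge g(\bar\kappa)\bigr)>0.157\times0.0668>0.01.$$
Hence $\log\Gamma_{0.99}(\tau)\ge g(\bar\kappa)$. Corollary 3.3 and Proposition 3.4 complete the proof. ∎
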